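\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf On the Convergence of Distributed Nonconvex ADMM: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the decentralised ADMM of Mafakheri, Manton and Shames, which minimises a sum of smooth nonconvex functions and a convex regulariser over a connected graph. Their main theorem says that all limit points are KKT points when the number of consensus steps grows logarithmically with the iteration count. We give a short proof from two one-step inequalities, whose weighted sum shows that a single potential eventually decreases. The original proof assumes that the iterates are bounded, although the theorem does not. The present proof needs no such assumption. It uses the same condition $\beta>2L$ on the penalty parameter, and an example shows that this condition cannot be weakened.
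\end{abstract}

\section{Introduction}
Many nonconvex problems in learning and control have their data spread over a network with no coordinator. A standard model is
\begin{equation}\label{P}
\underset{x\in\RR^p}{\text{minimize}}\quad f(x):=\sum_{i=1}^n f_i(x)+g(x),
\end{equation}
where the smooth function $f_i$ is known only to agent $i$, and the convex regulariser $g$ is known to all agents.

When a central node is available, the Alternating Direction Method of Multipliers (ADMM) for \eqref{P} is well understood. Hong, Luo and Razaviyayn \cite{HLR} analyse it through the augmented Lagrangian, and Li and Pong \cite{LP} treat the related Douglas--Rachford method. Themelis and Patrinos \cite{TP} obtain a shorter and tight analysis from the Douglas--Rachford envelope of \cite{PSB}. Tran-Dinh et al.\ \cite{FedDR} allow errors in the local proximal steps, provided that they are square-summable or small relative to the step.

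Mafakheri, Manton and Shames \cite{MMS} replace the central node by order $\log r$ consensus steps in iteration $r$. Their Theorem~7 states that every limit point is a KKT point. Its proof, the only one we know of, evaluates the augmented Lagrangian at the agents' separate copies of the central variable. It splits the increment into three parts, estimates three further error terms, and ends with a closedness argument for $\partial g$. It also assumes bounded iterates \cite[Lemma~13(ii)]{MMS}. This matters because the consensus error scales with the vectors being averaged, so it is not known in advance to be summable. For the same reason, the centralised results above do not yield the theorem. The present paper contributes the following.
\begin{itemize}
\item We evaluate the augmented Lagrangian at the point that a central node would have computed. The regulariser then cancels from the descent estimate, and the network enters through one inner product.
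\item We add a multiple of $\|z^r\|^2/r$, where $z^r$ is the input of the consensus loop. This term absorbs the consensus error, whether or not the iterates are bounded.
\item We obtain the KKT conditions from one fixed-point equation, without taking limits of subgradients or of values of $g$.
\end{itemize}

The ingredients have earlier sources. The quantity in the first item is the Douglas--Rachford envelope, and Lemma~\ref{descent} is a perturbed form of the calculation in \cite[Proposition~3.3 and Theorem~4.1]{TP}. Treating a method with many consensus steps as an inexact centralised method follows Chen and Ozdaglar \cite{CO}, who work with convex functions and bounded gradients; see \cite{JZSC} for a nonconvex version. The second item adapts the telescoping proof of Hardy's inequality \cite{Hardy,Elliott}. What we add is their combination into one potential for this algorithm. None of these results is assumed below.

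Section~\ref{prelim} fixes notation, Section~\ref{main} states the algorithm and the theorem, and Section~\ref{proof} proves it. Section~\ref{examples} examines the hypotheses, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}
\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. Vector norms are Euclidean and matrix norms are spectral. Dropping the agent index stacks the local vectors, as in $x^r=(x_1^r,\dots,x_n^r)\in\RR^{np}$. The all-ones vector of $\RR^n$ is $\one$, so $\one\otimes v=(v,\dots,v)$. We put $J=n^{-1}\one\one^T$.

\paragraph{Graphs.}
A weight matrix $W$ of an undirected graph on $[n]$ has $w_{ij}>0$ when $i$ and $j$ are equal or adjacent, and $w_{ij}=0$ otherwise. If the graph is connected and $W$ is doubly stochastic, there are $c>0$ and $\rho\in(0,1)$ with
\begin{equation}\label{mix}
\|W^m-J\|\le c\rho^m\qquad(m\ge1).
\end{equation}
Indeed, Jensen's inequality gives $\|Wy\|\le\|y\|$, with equality only if $y$ agrees across every edge and is therefore constant. Hence $\|W-J\|=\|W(I-J)\|<1$, and $W^m-J=(W-J)^m$.

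\paragraph{Subdifferentials and Proximal Maps.}
For convex $g$, let $\partial g$ be its subdifferential, and let $\prox_{\gamma g}(y)=\argmin_v\{g(v)+\frac1{2\gamma}\|v-y\|^2\}$ for $\gamma>0$. A function is $L$-smooth if it has an $L$-Lipschitz gradient. We need two textbook facts.

\begin{lemma}[\cite{BC}]\label{proxlem}
If $g$ is proper, closed and convex, then $\prox_{\gamma g}$ is everywhere defined, single-valued and $1$-Lipschitz. Moreover, $v=\prox_{\gamma g}(y)$ if and only if $y-v\in\gamma\,\partial g(v)$.
\end{lemma}

\begin{lemma}[{\cite[Proposition~A.24]{Bert}, applied to $\pm h$}]\label{taylor}
If $h$ is $L$-smooth, then $|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for all $x,y$.
\end{lemma}

\section{Algorithm and the Main Results}\label{main}
The setting is that of \cite{MMS}:
\begin{enumerate}
\item[(A1)] Every $f_i:\RR^p\to\RR$ is $L$-smooth.
\item[(A2)] The objective satisfies $\inf f>-\infty$.
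\item[(A3)] The regulariser $g:\RR^p\to\RR\cup\{+\infty\}$ is proper, closed and convex.
\item[(A4)] The agents use a doubly stochastic weight matrix $W$ of a fixed, connected, undirected graph.
\end{enumerate}
Fix a penalty parameter $\beta>0$ and positive integers $t_0,t_1,\dots$. Write
\[
P:=\prox_{\frac1{n\beta}g},\qquad z_i^r:=x_i^r+\lambda_i^r/\beta,\qquad \bar z^r:=\frac1n\sum_{j=1}^n z_j^r .
\]
From arbitrary $x^0,\lambda^0$, the Distributed ADMM performs, for $r=0,1,\dots$ and $i\in[n]$,
\begin{subequations}\label{alg}
\begin{align}
u_i^{r+1}&=P\Big(\sum_{j=1}^n[W^{t_r}]_{ij}\,z_j^r\Big),\label{ustep}\\
x_i^{r+1}&=\argmin_{x\in\RR^p}\Big\{f_i(x)+\langle\lambda_i^r,x\rangle+\frac\beta2\|x-u_i^{r+1}\|^2\Big\},\label{xstep}\\
\lambda_i^{r+1}&=\lambda_i^r+\beta(x_i^{r+1}-u_i^{r+1}).\label{lstep}
\end{align}
\end{subequations}
The sum in \eqref{ustep} is the result of $t_r$ rounds of averaging with neighbours. This is \cite[Algorithm~2]{MMS} run without termination, and $u_i^r$ is called $x_{0,i}^r$ there. For $\beta>L$ the problem in \eqref{xstep} is strongly convex, so the iteration is well defined.

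\begin{theorem}[{\cite[Theorem~7]{MMS}}]\label{thm}
Let (A1)--(A4) hold and let $\beta>2L$. With $c,\rho$ as in \eqref{mix}, suppose that for some $\zeta>0$,
\begin{equation}\label{sched}
t_r\ge\frac{(1+\zeta)\log r+\log c}{\log\rho^{-1}}\qquad(r\ge1).
\end{equation}
Then every limit point $(x^*,\lambda^*,u^*)$ of the sequence \eqref{alg} satisfies the KKT conditions
\begin{equation}\label{kkt}
\nabla f_i(x_i^*)+\lambda_i^*=0,\qquad
\sum_{k=1}^n\lambda_k^*\in\partial g(u_i^*),\qquad
u_i^*=x_i^*=x_j^*\qquad(i,j\in[n]).
\end{equation}
\end{theorem}

\begin{remark}
Two hypotheses that \cite{MMS} states outside its theorem are explicit here. Closedness of $g$ appears in its introduction. The bound $\beta>2L$ is equivalent to condition (iv) of its Lemma~13, namely
\[
\alpha:=\frac{\beta-L}2-\frac{L^2}\beta=\frac{(\beta-2L)(\beta+L)}{2\beta}>0 .
\]
Section~\ref{examples} shows that the conclusion can fail for every $\beta\in(0,2L]$.
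\end{remark}

\section{Proof of the Main Result}\label{proof}
Throughout this section the hypotheses of Theorem~\ref{thm} hold and $r\ge1$. The function $F(x):=\sum_i f_i(x_i)$ is $L$-smooth on $\RR^{np}$. Optimality in \eqref{xstep}, together with \eqref{lstep}, gives
\begin{equation}\label{dual}
\lambda^r=-\nabla F(x^r).
\end{equation}
Define the smooth part of the augmented Lagrangian, and the envelope, by
\[
Q_r(y):=F(x^r)+\langle\lambda^r,x^r-y\rangle+\frac\beta2\|x^r-y\|^2,\qquad
\phi_r:=\min_{v\in\RR^p}\{Q_r(\one\otimes v)+g(v)\}.
\]
Since $\nabla Q_r(y)=\beta(y-z^r)$, the function $Q_r(\one\otimes v)$ equals $\frac{n\beta}2\|v-\bar z^r\|^2$ plus a constant. The minimum is therefore finite and attained at $v^r:=P(\bar z^r)$. The primal step, the scaled dual step and the consensus error are
\[
d^r:=x^{r+1}-x^r,\qquad q^r:=(\lambda^{r+1}-\lambda^r)/\beta=x^{r+1}-u^{r+1},\qquad e^r:=\one\otimes v^r-u^{r+1}.
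\]
These definitions and \eqref{dual} give
\begin{equation}\label{rel}
z^{r+1}-z^r=d^r+q^r,\qquad
\one\otimes v^r-x^r=d^r-q^r+e^r,\qquad
\|q^r\|\le\frac L\beta\|d^r\|\le\|d^r\|.
\end{equation}

\begin{lemma}\label{descent}
We have $\phi_r\ge\inf f$ and $\phi_{r+1}-\phi_r\le-\alpha\|d^r\|^2+2\beta\|d^r\|\|e^r\|$.
\end{lemma}
\begin{proof}
By \eqref{dual} and Lemma~\ref{taylor}, for every $r$ and $y$,
\begin{equation}\label{sandwich}
F(y)\le Q_r(y)\le F(y)+\frac{\beta+L}2\|y-x^r\|^2 .
\end{equation}
The left inequality gives $\phi_r\ge f(v^r)\ge\inf f$.

The difference $Q_{r+1}-Q_r$ is affine, with gradient $-\beta(d^r+q^r)$. Its value at $x^r$ is at most $\frac{\beta+L}2\|d^r\|^2$, by \eqref{sandwich}. Using $v^r$ as a candidate in the minimum that defines $\phi_{r+1}$, and then \eqref{rel}, we obtain
\begin{align*}
\phi_{r+1}-\phi_r&\le(Q_{r+1}-Q_r)(\one\otimes v^r)\\
&\le\frac{\beta+L}2\|d^r\|^2-\beta\langle d^r+q^r,\;d^r-q^r+e^r\rangle\\
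&=-\frac{\beta-L}2\|d^r\|^2+\beta\|q^r\|^2-\beta\langle d^r+q^r,e^r\rangle\\
&\le-\alpha\|d^r\|^2+2\beta\|d^r\|\|e^r\|.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{summable}
We have $\sum_r(\|d^r\|^2+\|e^r\|^2)<\infty$.
\end{lemma}
\begin{proof}
Put $a_r:=\|d^r\|$ and $b_r:=\|z^r\|/r$. Condition \eqref{sched} says that $c\rho^{t_r}\le r^{-1-\zeta}$. As $P$ is $1$-Lipschitz,
\begin{equation}\label{err}
\|e^r\|\le\|W^{t_r}-J\|\,\|z^r\|\le r^{-\zeta}b_r .
\end{equation}
By \eqref{rel}, $\|z^{r+1}\|\le rb_r+2a_r$. Hence
\begin{equation}\label{hardy}
\frac{\|z^{r+1}\|^2}{r+1}-\frac{\|z^r\|^2}{r}
\le\frac{4a_r^2+r(4a_rb_r-b_r^2)}{r+1}
\le8a_r^2-\frac{b_r^2}4,
\end{equation}
where the last step uses $4a_rb_r\le8a_r^2+b_r^2/2$ and $r/(r+1)\ge1/2$. Consider the potential
\[
V_r:=\phi_r+\frac\alpha9\,\frac{\|z^r\|^2}{r}\ \ge\ \inf f .
\]
Add $\alpha/9$ times \eqref{hardy} to the inequality of Lemma~\ref{descent}. With \eqref{err} and $a_rb_r\le a_r^2+b_r^2/4$, this gives
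\[
V_{r+1}-V_r\le-\Big(\frac\alpha9-2\beta r^{-\zeta}\Big)\Big(a_r^2+\frac{b_r^2}4\Big).
\]
The first bracket exceeds $\alpha/10$ for all large $r$. Since $V_r$ is bounded below, summing gives $\sum_r(a_r^2+b_r^2)<\infty$. Finally, $\|e^r\|\le b_r$ by \eqref{err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{summable} and \eqref{rel}, the vectors $d^r,q^r,e^r$ tend to zero. Thus $x_i^r-u_i^r\to0$ and $x_i^r-P(\bar z^r)\to0$ for each $i$. Take a subsequence converging to $(x^*,\lambda^*,u^*)$. Equation \eqref{dual} gives the first condition in \eqref{kkt}, and continuity of $P$ gives
\[
u_i^*=x_i^*=P\Big(\frac1n\sum_k x_k^*+\frac1{n\beta}\sum_k\lambda_k^*\Big)\qquad(i\in[n]).
\]
The right side does not depend on $i$, which is the third condition. The common value $v$ then satisfies $v=P(v+\frac1{n\beta}\sum_k\lambda_k^*)$. By Lemma~\ref{proxlem}, this is the second condition.
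\end{proof}

\begin{remark}
The inner loop of \cite{MMS} is also described through absolute tolerances, with each agent obtaining $\bar z^r$ to within $\epsilon_r$. That version is covered whenever $\sum_r\epsilon_r^2<\infty$, and so for summable tolerances. In this case $\|e^r\|^2\le n\epsilon_r^2$, and Lemma~\ref{descent} gives $\phi_{r+1}-\phi_r\le-\frac\alpha2\|d^r\|^2+\frac{2n\beta^2}\alpha\epsilon_r^2$. Summing yields the conclusion of Lemma~\ref{summable}, and the rest is unchanged.
\end{remark}

\begin{remark}\label{rate}
The proof also gives a rate, even when there is no limit point. By Lemma~\ref{proxlem}, the vector $s^r:=n\beta(\bar z^r-v^r)$ lies in $\partial g(v^r)$. By \eqref{dual},
\[
\Big\|\sum_i\nabla f_i(v^r)+s^r\Big\|\le(\beta+L)R_r,\qquad R_r:=\sum_i\|x_i^r-v^r\| .
\]
So $R_r$ controls both stationarity and disagreement. It is square-summable by \eqref{rel} and Lemma~\ref{summable}. Hence $R_r\to0$ and $\min_{r\le T}R_r=o(T^{-1/2})$.
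\end{remark}

\section{Examples}\label{examples}
Numerical experiments with \eqref{alg} are reported in \cite{MMS}. Here we give two exact examples with $p=1$, valid on any connected graph.

\paragraph{The bound on the penalty is necessary.}
Let $0<\beta\le2L$, let $f_i(x)=-\beta x^2/4$, and let $g$ be the indicator function of $\{0\}$. Then (A1)--(A3) hold, and $u_i^r=0$ whatever $t_r$ is. The other updates reduce to $x_i^{r+1}=-2\lambda_i^r/\beta$ and $\lambda_i^{r+1}=-\lambda_i^r$. Starting from $x_i^0=1$ and $\lambda_i^0=\beta/2$, we get $x_i^r=(-1)^r$. Both limit points violate $x_i^*=u_i^*$. The corresponding sharpness result for the centralised method is in \cite{TP}.

\paragraph{Boundedness does not follow from the hypotheses.}
Let $f_i(x)=\log(1+e^x)$ and $g=0$. Then (A1)--(A3) hold, but there is no KKT point. Under the conditions of Theorem~\ref{thm}, the iterates have no limit point and are therefore unbounded. Remark~\ref{rate} still applies to them.

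\section{Conclusion}\label{concl}
The convergence theorem of \cite{MMS} follows from the eventual decrease of $\phi_r+\alpha\|z^r\|^2/(9r)$. The first term handles the optimisation, and the second absorbs the consensus error. The argument keeps the original consensus schedule and the full range $\beta>2L$, and it requires neither bounded iterates nor the existence of a minimiser.

\end{document}
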